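\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ms}{\mathscr}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\tr}{\operatorname{tr}}

\title{Learning low-degree functions below \\ the Bohnenblust--Hille bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a factor $C^d$, how many random queries are needed to learn a function $f:\{-1,1\}^n\to[-1,1]$ of degree at most $d\geq2$ with squared $L_2$-error $\e\le d^{-C}$ and confidence $1-\delta$. The answer is $\min\{(n/d)^d,\ (d\e)^{-d}+\e^{-1}\log n\}+\log(1/\delta)$. Here $C>1$ is a universal constant.
\end{abstract}

\maketitle

\section{Introduction}

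The Walsh functions $w_S(x)=\prod_{i\in S}x_i$ form an orthonormal basis of $L_2(\{-1,1\}^n)$, where the cube carries the uniform probability measure. Accordingly, we write
\[
f=\sum_{S\subseteq\{1,\ldots,n\}}\hat f(S)w_S\qquad\text{and}\qquad \Rad_jf=\sum_{|S|=j}\hat f(S)w_S .
\]
The degree of $f$ is the largest $j$ with $\Rad_jf\neq0$. We denote by $\ms F_{n,d}$ the class of functions $f:\{-1,1\}^n\to[-1,1]$ of degree at most $d$.

\subsection{Learning bounded functions of low degree}

A learner receives pairs $(X_1,f(X_1)),\ldots,(X_N,f(X_N))$, where $f\in\ms F_{n,d}$ is unknown and the points $X_l$ are independent and uniform. It has to return a function $h$ with $\|h-f\|_{L_2}^2<\e$. Let $\mathsf Q(n,d,\e,\delta)$ be the least $N$ for which some learner succeeds with probability at least $1-\delta$ for every $f$.

Linial, Mansour and Nisan \cite{LMN93} proved that $\mathsf Q=O_{d,\e,\delta}(n^d\log n)$, and a factor of $n$ was saved in \cite{IRRRY21}. Eskenazis and Ivanisvili \cite{EI22} then discovered that
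\begin{equation}\label{eq:EI}
\mathsf Q(n,d,\e,\delta)\le \Big\lceil\frac{e^8d^2B_d^{2d}}{\e^{d+1}}\log\Big(\frac n\delta\Big)\Big\rceil .
\end{equation}
Here $B_d$ is the Bohnenblust--Hille constant of the cube, that is, the supremum of $\|\hat f\|_{\ell_{2d/(d+1)}}$ over all $n$ and all $f\in\ms F_{n,d}$. Their main theorem follows from the estimate $B_d\le\exp(C\sqrt{d\log d})$ of \cite{DMP19}. After the work of Pellegrino and Teixeira \cite{PT26} on the polydisc, $B_d$ was shown to grow at most polynomially \cite{Iva26,STV26}. The best estimate that we know of is $B_d\le Cd^{5/2}(1+\log d)^3$ (see \cite{BNPR26}), which turns \eqref{eq:EI} into $d^{(5+o(1))d}\e^{-d-1}\log(n/\delta)$.

In the other direction, Eskenazis, Ivanisvili and Streck \cite{EIS23} proved a lower bound of order $2^d\log n$ for large $n$. They left open whether the factor $\e^{-d-1}$ is needed. Our main result gives matching bounds in all the parameters, once $\e$ is polynomially small in the degree.

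\begin{theorem}\label{thm:main}
There is a universal constant $C>1$ with the following property. Let $2\le d\le n$, $0<\e\le d^{-C}$ and $0<\delta\le\frac14$, and put
\[
\Psi=\min\Big\{\Big(\frac nd\Big)^d,\ \frac1{(d\e)^d}+\frac{\log n}{\e}\Big\}+\log\frac1\delta .
\]
Then $C^{-d}\Psi\le \mathsf Q(n,d,\e,\delta)\le C^d\Psi$.
\end{theorem}

Thus the correct power of $1/\e$ is $d$, and this power is multiplied by neither $\log n$ nor $\log(1/\delta)$. The main point is its coefficient $(\Theta(1)/d)^d$, which tends to zero superexponentially. Since $B_d\ge1$, no estimate of the Bohnenblust--Hille constants in \eqref{eq:EI} could give this. In fact, the number of queries can be much smaller than the number of Walsh coefficients that the hypothesis is forced to contain (see Section \ref{sec:3}).

\subsection{The metric entropy of bounded Walsh polynomials}

Let $\mathsf N(\ms F_{n,d},r)$ be the least number of $L_2$-balls of radius $r$, centered in $\ms F_{n,d}$, that cover $\ms F_{n,d}$. From the junta theorem of \cite{DFKO07}, it was deduced in \cite{EIS23} that $\log\mathsf N(\ms F_{n,d},\sqrt\e)\le C^d\e^{-2}\log n+O_{d,\e}(1)$. The upper bound of Theorem \ref{thm:main} rests on the following estimate.

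\begin{theorem}\label{thm:ent}
There is a universal constant $C>1$ such that for $2\le d\le n$ and $0<\e\le d^{-C}$,
\[
\log \mathsf N(\ms F_{n,d},\sqrt\e)\le C^d\Big(\frac1{(d\e)^d}+\frac{\log n}\e\Big).
\]
\end{theorem}

We shall bound the information needed to describe a \emph{random} element $f$ of $\ms F_{n,d}$, by comparing $f$ with the restriction that fixes a $1/d$ fraction of its variables. The part of $f$ which is linear in the fixed variables is a random matrix $F$. A conditional central limit theorem shows that $F$ is not much harder to describe than one random combination of its columns, apart from a Gaussian component of very high dimension. That component has to be small, because such Gaussian polynomials correlate weakly with all bounded ones. The gain of $d^{-d}$ comes from this last step.

Several of the tools are borrowed. Bootstrapping a weighted sum over Fourier levels through a random splitting of the variables follows the pattern of \cite{PT26,Iva26,STV26}. The central limit theorem combines the pinning argument of \cite{Mon08,RT12} with interpolation through Stein kernels (see \cite{LNP15}). The correlation bound adapts the martingale approach to spin glasses at high temperature \cite{CN95}.

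Section \ref{sec:2} contains the proofs of Theorem \ref{thm:ent} and of the upper bound in Theorem \ref{thm:main}. Section \ref{sec:3} contains the lower bound and some comments on the scope of the results.

\section{Proofs}\label{sec:2}

The letters $C,c$ denote positive universal constants which may change between occurrences. The integer $d_0$ is a large universal constant, chosen after all the constants of Sections \ref{sec:mart} and \ref{sec:restr}. Let $\ms P$ be the space of functions of degree at most $d$ and let $\Pi$ be the orthogonal projection onto it. We have $\dim\ms P\le(en/d)^d$. All Euclidean norms, including $L_2$ and Hilbert--Schmidt norms, are denoted by $|\cdot|_2$. For a random vector $\phi$ we put $\|\phi\|^2=\E|\phi|_2^2$. Auxiliary random variables are always generated with fresh randomness, and $W$ denotes a fresh standard Gaussian vector in the relevant space.

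We use Shannon's distortion-rate function
\[
D(\phi,M)=\min\{\|\phi-\psi\|^2:\ I(\phi;\psi)\le M\},
\]
where $I$ is mutual information. We call $\psi$ a \emph{description} of $\phi$ at rate $M$. Replacing $\psi$ by $\E[\phi|\psi]$, we may assume that $\|\psi\|\le\|\phi\|$ and that $\psi$ lies in every subspace which almost surely contains $\phi$. Besides the data processing and Fano inequalities \cite{CT06}, we need three standard facts.
\begin{itemize}
\item[(I1)] If $\psi_1,\ldots,\psi_N$ are obtained from $\phi_1,\ldots,\phi_N$ through independent channels, then $I((\phi_l)_l;(\psi_l)_l)\le\sum_lI(\phi_l;\psi_l)$.
\item[(I2)] $I(\phi;\phi+sW)\le\|\phi\|^2/(2s^2)$. Hence $D(\phi,M)\le m\|\phi\|^2/M$ in dimension $m$.
\item[(I3)] Suppose that, given $\ms G$, the vector $X$ has law $N(0,K)$ with $\|K\|_{\rm op}\le\lambda$, and let $\ms O$ be any further random variable. From $(X,\ms G,\ms O)$ one can generate a vector $G$ which has law $N(0,K)$ given $(\ms G,\ms O)$ and satisfies $\|G-X\|^2\le2\lambda I(X;\ms O|\ms G)$. In particular, $\|\E[X|\ms G,\ms O]\|^2\le2\lambda I(X;\ms O|\ms G)$.
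\end{itemize}
The last fact is Talagrand's transport inequality \cite{Tal96}, applied to conditional laws.

\subsection{Gaussian martingales}\label{sec:mart}

\begin{lemma}\label{lem:mart}
Let $d\ge d_0$, $n\ge d^4$, $n^{0.99}\le p\le n^2$ and $v=1/(dp)$. Let $G_1,\ldots,G_R$ be $\ms P$-valued and adapted to a filtration $(\ms H_\ell)_{\ell=0}^R$, and assume that $G_\ell$ has law $N(0,K_\ell)$ given $\ms H_{\ell-1}$. Suppose that $\|\Rad_iK_\ell\Rad_i\|_{\rm op}\le\lambda_{i,\ell}$, where the $\lambda_{i,\ell}$ are deterministic and vanish for $i<0.9d$. Assume one of the following:
\begin{itemize}
\item[(a)] $\sum_\ell\lambda_{i,\ell}\le(1000p)^{-i-3}$ for all $i\le d$;
\item[(b)] $R=1$ and $\lambda_{i,1}\le(1000p)^{-i-1}$ for all $i\le d$.
\end{itemize}
Then $G=\sum_\ell G_\ell$ satisfies
\[
\E\sup_{h\in\ms F_{n,d}}\langle h,G\rangle\le7\sqrt v\,\max\{\|G\|,\sqrt v\}.
\]
\end{lemma}

\begin{proof}
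We construct a function of small $L_1$-norm whose projection onto $\ms P$ is close to $G$. Operators are identified with their kernels, and integrals in $x,y$ are averages over the cube. Inserting Brownian bridges, we obtain a continuous $\ms P$-valued martingale $(U_t)_{0\le t\le R}$ with $U_0=0$, $U_R=G$ and ${\rm d}[U(x),U(y)]_t=K_t(x,y)\,{\rm d}t$, where $K_t=K_{\lceil t\rceil}$. By positivity, $K_t\preceq\lambda_t\Pi$ for $\lambda_t=\sum_i\lambda_{i,\lceil t\rceil}$. The hypotheses give $\lambda:=\int_0^R\lambda_t\,{\rm d}t\le n^{-0.89d}$.

Put $s=\max\{\|G\|,\sqrt v\}$ and $b_t(x)=\sqrt v\,(s+[U(x)]_t/s)$. Then
\begin{equation}\label{eq:energy}
b_t(x)\ge v\qquad\text{and}\qquad\int_0^R\frac{K_t(x,x)}{b_t(x)^2}\,{\rm d}t\le\frac1v .
\end{equation}
Let $\ms E_t(x)$ be the exponential martingale with $\ms E_0(x)=1$ and ${\rm d}\ms E_t(x)=\ms E_t(x)\,{\rm d}U_t(x)/b_t(x)$. By \eqref{eq:energy}, it has mean one and $\E\ms E_t(x)^4\le e^{6/v}$.

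\smallskip\noindent\emph{Step 1.} We claim that for every $t$,
\begin{equation}\label{eq:two}
\E\iint\ms E_t(x)\ms E_t(y)|\Pi(x,y)|^3\le4n^{3d/2}.
\end{equation}
Let $\Theta(x,y)=\int_0^R\frac{|K_t(x,y)|}{b_t(x)b_t(y)}\,{\rm d}t$, so that $\Theta\le1/v$. On the event $\{\Theta(x,y)\le1\}$, the product $\ms E_t(x)\ms E_t(y)$ is at most $e$ times an exponential martingale of mean one. Hypercontractivity \cite[Chapter 9]{OD14} gives $\iint|\Pi|^3\le(2^d\dim\ms P)^{3/2}\le n^{3d/2}$. As $|\Pi(x,y)|\le n^d$, it remains to prove
\begin{equation}\label{eq:bad}
\E\iint\ms E_t(x)\ms E_t(y)\mathbf 1_{\{\Theta(x,y)>1\}}\le n^{-3d}.
\end{equation}
We have $|\Rad_iK_\ell(x,\cdot)|_2^2\le\lambda_{i,\ell}K_\ell(x,x)$. Hypercontractivity, \eqref{eq:energy} and Cauchy--Schwarz therefore give, almost surely and for all $x$ and $r\ge2$,
\[
\|\Theta(x,\cdot)\|_{L_r}\le v^{-3/2}\sum_ir^{i/2}\Big(\sum_\ell\lambda_{i,\ell}\Big)^{1/2}.
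\]
In case (a), take $r=100p$. The right side is at most $e^{-d/2}$, so the set $\{\Theta>1\}$ has measure at most $e^{-50/v}$. By Cauchy--Schwarz, the left side of \eqref{eq:bad} is at most $e^{3/v-25/v}$.

In case (b), let $1\le\theta\le1/v$ and take $r=100p\sqrt{\theta v}$. The right side is at most $e^{-d/2}\theta$, so the set $\{\Theta>\theta\}$ has measure at most
\[
\exp(-50\sqrt{\theta/v})\le\exp(-25\theta-25/\sqrt v).
\]
In this case $\Theta$ is $\ms H_0$-measurable and $\E[\ms E_t(x)\ms E_t(y)|\ms H_0]\le e^{\Theta(x,y)}$. Summing over integers $\theta$, we bound the left side of \eqref{eq:bad} by $e^{-25/\sqrt v}$. In both cases \eqref{eq:bad} follows, since $p\ge d\log^2n$.

\smallskip\noindent\emph{Step 2.} Define $M_t:\ms P\to\ms P$ by $M_t\phi=\Pi((\ms E_t-1)\phi)$. By It\^o's isometry,
\[
\|M_t\|^2=\E\iint(\ms E_t(x)-1)(\ms E_t(y)-1)\Pi(x,y)^2
=\E\int_0^t\iint\frac{\ms E_z(x)\ms E_z(y)}{b_z(x)b_z(y)}K_z(x,y)\Pi(x,y)^2\,{\rm d}z .
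\]
By Schur's product theorem, replacing $K_z$ with $\lambda_z\Pi$ can only increase the last expression. Since $1/v\le n^3$, \eqref{eq:energy} and \eqref{eq:two} yield $\|M_t\|^2\le4\lambda n^{6+3d/2}$. Consequently, for $d\geq d_0$,
\begin{equation}\label{eq:small}
\Big\|\int_0^RM_t\,{\rm d}U_t\Big\|^2\le4\lambda^2n^{6+3d/2}\le v^2,\qquad
\E\int_0^R|\tr(K_tM_t)|\,{\rm d}t\le2\lambda^{3/2}n^{3+5d/4}\le v .
\end{equation}
The second estimate uses $|K_t|_2\le\lambda_tn^{d/2}$.

\smallskip\noindent\emph{Step 3.} Let $\mu(x)=\int_0^R\ms E_t(x)\,{\rm d}U_t(x)$. Integration by parts gives
\[
\mu=\int_0^R b\,{\rm d}\ms E=b_R\ms E_R-b_0-\int_0^R\ms E\,{\rm d}b .
\]
Since $\mu(x)$ has mean zero, $\E|\mu(x)|$ is twice the expectation of its negative part. Hence
\[
\E\|\mu\|_{L_1}\le2\sqrt v\,s+\frac{2\sqrt v}s\Big(\|G\|^2+\E\int_0^R\tr(K_tM_t)\,{\rm d}t\Big)\le6\sqrt v\,s .
\]
Finally, $\Pi\mu-G=\int_0^RM_t\,{\rm d}U_t$, and $\langle h,G\rangle\le\|\mu\|_{L_1}+|\Pi\mu-G|_2$ for all $h\in\ms F_{n,d}$. The lemma follows from \eqref{eq:small}.
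\end{proof}

\subsection{Random restrictions}\label{sec:restr}

In this subsection $d\ge d_0$, and $V>0$ is such that $\kappa:=1/(dV)\ge d^{299}$. Choose integers $L,\nu$ with
\begin{equation}\label{eq:param}
d\le L\le32^d,\qquad\nu\ge300,\qquad L^{\nu-2}\le\kappa\le L^{\nu-1},\qquad \nu=300\ \text{ or }\ L=32^d .
\end{equation}
To do so, take $\nu=300$ and $L=\lceil\kappa^{1/299}\rceil$ if $\kappa\le32^{299d}$, and take $L=32^d$ otherwise. We first treat the particular dimension $n=L^\nu$.

\begin{proposition}\label{prop:core}
If $n=L^\nu$, then every random $f\in\ms F_{n,d}$ with $\|f\|^2\le V$ satisfies $D(f,(C\kappa)^d)\le10^{-4}V$.
\end{proposition}

We abbreviate $D[\phi,u]=D(\phi,L^u)$ and set
\[
\xi=VL^{-4},\qquad q=L^{1/(3d)}\in(1,4),\qquad u_j=\lceil d\log_L\kappa\rceil-(\nu-40)(d-j)\quad(0\le j\le d).
\]
It follows from \eqref{eq:param} that
\begin{equation}\label{eq:uj}
\kappa^jL^{d-j}\le L^{u_j}\le L\kappa^d\qquad\text{and}\qquad\nu j-u_j\le2d-40(d-j).
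\end{equation}
Let $\ms R$ be the set of integer pairs $(j,a)$ with $0.95d<j\le d$ and $0\le a\le3d$. Then $|\ms R|\le L^2$.

Fix $A\subseteq\{1,\ldots,n\}$. For $y\in[-1,1]^A$, let $f(y,\cdot)\in\ms F_{n,d}$ be obtained by substituting $y$ for the variables of $A$ in the Walsh expansion. Write $f_A=f(y,\cdot)$ when $y$ is uniform on $\{-1,1\}^A$, so that $\|f_A\|=\|f\|$. Let $f_{i,k}$ be the part of the expansion of $f$ with $|S\setminus A|=i$ and $|S\cap A|=k$. Define random operators $F_i,F:\R^A\to\ms P$ by $F_iy=f_{i,1}(y,\cdot)$ and $F=\sum_iF_i$. We identify $F_i$ isometrically with $f_{i,1}$.

Let $g$ be a standard Gaussian vector in $\R^A$. For $0<\rho\le1$, let $z=\sin(\rho g)$ coordinatewise. If $\phi(y)=\sum_{T\subseteq A}w_T(y)\phi_T$ has vector coefficients, then orthogonality and $|\sin t-t|\le|t|^3/6$ give
\begin{equation}\label{eq:lin}
\Big\|\frac{\phi(z)-\phi(-z)}{2\rho}-\sum_{m\in A}g_m\phi_{\{m\}}\Big\|^2\le\rho^4\sum_T|\phi_T|_2^2 .
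\end{equation}

\begin{lemma}\label{lem:split}
For all $i$ and $u$,
\[
D[F_ig,u+9]+\sum_{k\ne1}D[f_{i,k},u+\nu k+9]\le D[\Rad_if_A,u]+C\xi .
\]
\end{lemma}

\begin{proof}
Fix a channel which produces an optimal description $\psi$ of $\Rad_if_A$ at rate $L^u$. Expand
\[
\Rad_if(y,\cdot)=\sum_Tw_T(y)\phi_T,\qquad\bar\psi(y):=\E[\psi|f,y]=\sum_Tw_T(y)\bar\psi_T .
\]
The numbers $\eta_k=\sum_{|T|=k}\|\phi_T-\bar\psi_T\|^2$ sum to at most $D[\Rad_if_A,u]$.

For $k\ne1$ with $k\le d$, take $N=L^5n^k$ independent uniform points $y_l$. Apply the channel to each $\Rad_if(y_l,\cdot)$, obtaining outputs $\psi_l$. By (I1), the points and outputs together carry information at most $NL^u$ about $f$. The averages $\frac1N\sum_lw_T(y_l)\psi_l$ with $|T|=k$ describe $f_{i,k}$ with squared error at most $\eta_k+n^kV/N=\eta_k+\xi/L$.

For $F_ig$, take $\rho=L^{-2}$ and $N=L^8$. Given $g$, draw $y_1,\ldots,y_N$ independently from the product measure on $\{-1,1\}^A$ with mean $z$. Each $\pm y_l$ is uniform and independent of $f$. Let $\psi_l^\pm$ be the corresponding outputs. Then $\frac1{2\rho N}\sum_l(\psi_l^+-\psi_l^-)$ has rate at most $2NL^u\le L^{u+9}$, and its mean given $(f,g)$ is $(\bar\psi(z)-\bar\psi(-z))/(2\rho)$. By \eqref{eq:lin}, its squared error is at most
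\[
(\sqrt{\eta_1}+\rho^2\sqrt V)^2+V/(\rho^2N)\le \eta_1+4\xi .
\]
Summing over $k$ completes the proof.
\end{proof}

In Lemma \ref{lem:split}, each degree in the variables of $A$ costs a factor $n=L^\nu$ in the rate. For the linear part, the next lemma reduces this factor to $L^{\nu-200}$.

\begin{lemma}\label{lem:gain}
There are numbers $\Delta_i(u)\ge0$ such that
\begin{equation}\label{eq:gain}
D[F_i,u]\le D[F_ig,u-\nu+200]+\Delta_i(u)+C\xi
\end{equation}
for all $i$ and all integers $u$, and
\begin{equation}\label{eq:Delta}
\sum_{(j,a)\in\ms R}q^a\Delta_{j-1}(u_j+a-6)\le CV .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Gaussian approximation.} Fix $u$ and put
\[
Z=Fg,\qquad N=4\nu L^{18},\qquad\sigma^2=VL^{\nu-u-208},\qquad\lambda=VL^{\nu-u+4}.
\]
Let $Y_l=Fg_l+\sigma W_l$, with independent standard Gaussian vectors $g_l,W_l$. Consider the matrix martingale $\Sigma_l=\E[FF^*|Y_1,\ldots,Y_l]$. We have $0\preceq\Sigma_l\preceq \mathrm{Id}$ and $\E\tr\Sigma_l\le V$. Since $1/V\le n$, Jensen's inequality gives
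\[
0\ge\E\tr(\Sigma_l\log\Sigma_l)\ge-V\log(\dim\ms P/V)\ge-V\nu L^2 .
\]
Hence there is $l<N$ such that this expectation increases by at most $V\nu L^2/N$ from $l$ to $l+1$. Set
\[
\ms G=(Y_1,\ldots,Y_l),\qquad Y=Z+\sigma W,\qquad\Sigma=\E[FF^*|\ms G],\qquad\Sigma'=\E[FF^*|\ms G,Y].
\]
We use the quantum Pinsker inequality for the trace norm in the form
\[
\|\Sigma'-\Sigma\|_{S_1}^2\le2\tr(\Sigma'+\Sigma)\,\tr(\Sigma'\log\Sigma'-\Sigma'\log\Sigma-\Sigma'+\Sigma).
\]
(Monotonicity of relative entropy \cite{Lin75}, applied in an eigenbasis of $\Sigma'-\Sigma$, reduces it to the diagonal case. That case follows from $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$.) By Cauchy--Schwarz,
\begin{equation}\label{eq:pin}
\E\|\Sigma'-\Sigma\|_{S_1}\le2V\sqrt{\nu L^2/N}=VL^{-8}.
\end{equation}

Work conditionally on $\ms G$, and let $\Gamma$ have law $N(0,\Sigma+\sigma^2\mathrm{Id})$. The duality theorem \cite[Theorem 2.11]{GRST17} states that
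\[
\inf_{\text{couplings}}\E\big|Y-\E[\Gamma|Y]\big|_2^2=\sup_\varphi\big\{\E Q\varphi(Y)-\E\varphi(\Gamma)\big\},\qquad Q\varphi(y)=\inf_x\{\varphi(x)+|x-y|_2^2\},
\]
where $\varphi$ ranges over convex Lipschitz functions which are bounded below. The function $\chi=Q\varphi$ satisfies $\chi\le\varphi$ and has a $2$-Lipschitz gradient. To estimate $\E\chi(Y)-\E\chi(\Gamma)$, we may mollify $\chi$ and take $\Gamma$ independent of $(F,Y)$. Given $F$, the vector $Y$ has law $N(0,FF^*+\sigma^2\mathrm{Id})$. Gaussian integration by parts therefore gives, for $T_t=\sqrt t\,Y+\sqrt{1-t}\,\Gamma$,
\[
\frac{\rm d}{{\rm d}t}\E\chi(T_t)=\frac12\E\tr\big(\nabla^2\chi(T_t)(FF^*-\Sigma)\big)=\frac12\E\tr\big(\nabla^2\chi(T_t)(\Sigma'-\Sigma)\big)\le\E\|\Sigma'-\Sigma\|_{S_1}.
\]
Choose nearly optimal couplings measurably in $\ms G$, and use \eqref{eq:pin}. This generates $\Gamma$ from $(\ms G,Y)$ so that $\|\E[\Gamma|\ms G,Y]-Y\|\le2L^{-4}\sqrt V$. Averaging over $W$ gives
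\begin{equation}\label{eq:clt}
\big\|\E[\Gamma|\ms G,f,g]-Z\big\|\le2L^{-4}\sqrt V .
\end{equation}

\smallskip\noindent\emph{Step 2: proof of \eqref{eq:gain}.} Let $P_-$, $P$, $P_+$ be the spectral projections of $\Sigma$ for $[0,\sigma^2]$, $(\sigma^2,\lambda]$, $(\lambda,\infty)$. Define
\[
\Delta_i(u)=\E\tr(\Rad_iP\Sigma),\qquad\beta^2=\E\tr(\Rad_iP_-\Sigma).
\]
Describe $F_i$ by $\Rad_iP_+(F+sW)$, where $s^2=VL^{-u}$. By (I1) and (I2), the rate is at most $NV/(2\sigma^2)+L^u/2\le L^u$. Since $\E\operatorname{rank}P_+\le V/\lambda$, the squared error is at most
\[
\beta^2+\Delta_i(u)+s^2nV/\lambda=\beta^2+\Delta_i(u)+\xi .
\]
To bound $\beta$, let $\psi$ be an optimal description of $F_ig$ at rate $M=L^{u-\nu+200}$. By (I3),
\[
\|\E[P_-\Gamma|\ms G,\psi]\|^2\le4\sigma^2M=4VL^{-8}.
\]
Together with \eqref{eq:clt}, this gives $\E\langle\psi,P_-Z\rangle\le4\xi$. On the other hand, $\beta^2=\|\Rad_iP_-Z\|^2=\E\langle F_ig,\Rad_iP_-Z\rangle$. Thus $\beta^2\le\beta\|F_ig-\psi\|+4\xi$, and so $\beta^2\le\|F_ig-\psi\|^2+8\xi$. This proves \eqref{eq:gain}.

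\smallskip\noindent\emph{Step 3: proof of \eqref{eq:Delta}.} For $\ms S\subseteq\ms R$, put $\Delta(\ms S)=\sum_{(j,a)\in\ms S}\Delta_{j-1}(u_j+a-6)$. We claim that
\begin{equation}\label{eq:claim}
\Delta(\ms S)\le CVq^{-2t}
\end{equation}
in each of the following situations:
\begin{itemize}
\item[(a)] $\nu=300$, $t\in\{0,\ldots,3d\}$ and $\ms S=\{(j,a)\in\ms R:a\ge t\}$;
\item[(b)] $\ms S=\{(j,a)\}$ and $t=a+d-j$.
\end{itemize}
The claim implies \eqref{eq:Delta}. If $\nu=300$, use (a) and the identity $q^a=1+(1-q^{-1})\sum_{t=1}^aq^t$. Otherwise $q=32^{1/3}$, and we sum the bounds from (b) over $j$ and $a$.

To prove the claim, call $u_j+a-6$ the \emph{scale} of $(j,a)$. After splitting $\ms S$ into $240$ parts, we may assume that all its scales are congruent modulo $240$. Perform Step 1 at each of these scales, independently given $(f,g)$, and mark the resulting objects with the subscript $u$. Let $J_u$ be the sum of $\Rad_{j-1}$ over the pairs of $\ms S$ of scale $u$. Put
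\[
X_u=J_uP_u\Gamma_u,\qquad\delta_u=\E\tr(J_uP_u\Sigma_u),
\]
so that $\sum_u\delta_u=\Delta(\ms S)$. Given $\ms G_u$, the vector $X_u$ is centered Gaussian with covariance $K_u\preceq2\lambda_uJ_u$. Moreover $\|X_u\|^2\le2\delta_u$, and \eqref{eq:clt} gives $\E\langle Z,X_u\rangle\ge\delta_u-2\xi$.

We now turn the $X_u$ into martingale differences, in increasing order of $u$. Apply (I3) to $X_u$, $\ms G_u$ and $\ms O_u=(\ms G_{u'},G_{u'})_{u'<u}$, and call the resulting vector $G_u$. The variable $\ms O_u$ is generated from at most $N$ noisy observations at each earlier scale. It is independent of $(X_u,\ms G_u)$ given $(f,g)$. By (I1) and (I2),
\[
I(X_u;\ms O_u|\ms G_u)\le I((f,g);\ms O_u)\le\sum_{u'\le u-240}\frac{NV}{2\sigma_{u'}^2}\le\frac{NV}{\sigma_{u-240}^2}.
\]
In case (a), it follows that $\|G_u-X_u\|^2\le4NVL^{-28}\le VL^{-8}$. In case (b) there is only one scale, and we take $G_u=X_u$. In both cases $G_u$ has law $N(0,K_u)$ given $(\ms G_u,\ms O_u)$, and $G=\sum_uG_u$ satisfies
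\begin{equation}\label{eq:corr}
\|G\|^2\le2\Delta(\ms S),\qquad\E\langle Z,G\rangle\ge\Delta(\ms S)-3|\ms S|\xi .
\end{equation}

We apply Lemma \ref{lem:mart} with $p=c\kappa L^{t/d}$, that is, with $v=Vq^{-3t}/c$. By \eqref{eq:uj} and $V\le L^{2-\nu}$, the sum of $2\lambda_u$ over the scales that involve the level $j-1$ is at most $4L^{12-t}\kappa^{-j}$. We also have $(1000p)^j\le(1000c)^j\kappa^jL^t$ and $4L^{12}\le C^j$. In case (a), furthermore, $n\le32^{300d}$, so $(1000p)^2\le C^j$. For small enough $c$, the corresponding hypothesis (a) or (b) of Lemma \ref{lem:mart} therefore holds. The conditions $j-1\ge0.9d$ and $n^{0.99}\le p\le n^2$ hold for $d\ge d_0$.

Since $\frac12(f(z,\cdot)-f(-z,\cdot))\in\ms F_{n,d}$, Lemma \ref{lem:mart} and \eqref{eq:lin} give
\[
\E\langle Z,G\rangle\le\rho^2\sqrt V\,\|G\|+7\rho^{-1}(\sqrt v\,\|G\|+v).
\]
Comparing with \eqref{eq:corr}, we get $\Delta(\ms S)\le C(\rho^4V+\rho^{-2}v+|\ms S|\xi)$. In both cases $|\ms S|\xi\le Vq^{-2t}$, so the choice $\rho=q^{-t/2}$ proves \eqref{eq:claim}.
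\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
Write $f_j=\Rad_jf$ and define
\[
\Phi(f)=\sum_{j=0}^d\sum_{a=0}^\infty q^aD[f_j,u_j+a].
\]
Let $\Phi^*$ be the supremum of $\Phi(f)$ over random $f\in\ms F_{n,d}$ with $\|f\|^2\le V$. If $(j,a)\notin\ms R$, then (I2) and \eqref{eq:uj} give $D[f_j,u_j+a]\le L^{-a/3}\|f_j\|^2$. These pairs contribute at most $CV$ to $\Phi(f)$. In particular, $\Phi^*<\infty$.

Let $A$ contain each coordinate independently with probability $1/d$. Put $s_k=40k+15$ for $k\ne1$, put $s_1=-145$, and let $c_k=q^{-s_k}$. For $j>0.95d$, let $\bar c_j$ be the mean of $c_k$ when $k$ has law $\mathrm{Bin}(j,1/d)$. The value $k=1$ has probability at least $0.95/e>1/3$, so the mean of $s_k$ is at most $55-200/3<-1$. By Jensen's inequality, $\bar c_j\ge q$. We next show that
\begin{equation}\label{eq:avg}
\bar c_jD[f_j,u]\le\E_A\sum_kc_kD[f_{j-k,k},u-6]+C\xi .
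\end{equation}
For each $A$, take optimal descriptions $\psi_{A,k}$ of $f_{j-k,k}$ at rate $L^{u-6}$. Average $\bar c_j^{-1}\sum_kc_k\psi_{A,k}$ over $L^4$ independent samples of $A$. The rate is at most $(d+1)L^4L^{u-6}\le L^u$. The expected variance given $f$ is at most $C\xi$, because $c_k\le C$. For $|S|=j$, the weights $c_{|S\cap A|}/\bar c_j$ have mean one. Jensen's inequality, applied to each Walsh coefficient, thus bounds the squared bias by $\bar c_j^{-1}\E_A\sum_kc_k\|f_{j-k,k}-\psi_{A,k}\|^2$. This proves \eqref{eq:avg}.

For fixed $A$, put $e_{i,1}(a)=D[F_ig,u_i+a+9]$ and $e_{i,k}(a)=D[f_{i,k},u_i+a+\nu k+9]$ for $k\ne1$. Let $i=j-k$, so that $u_j=u_i+(\nu-40)k$. Then
\[
D[f_{i,k},u_j+a-6]\le e_{i,k}(a-s_k)+\mathbf 1_{\{k=1\}}\big(\Delta_i(u_j+a-6)+C\xi\big).
\]
This is an identity for $k\ne1$, and it is \eqref{eq:gain} for $k=1$. Insert it into \eqref{eq:avg}, multiply by $q^a$ and sum over $\ms R$. The terms containing $\Delta$ contribute at most $CV$ by \eqref{eq:Delta}. So do those containing $\xi$, since $q^a\le L$ and $|\ms R|\le L^2$.

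In the remaining terms we substitute $a'=a-s_k$, so that $c_kq^a=q^{a'}$. As $e_{i,k}\le\|f_{i,k}\|^2$, the terms with $a'<0$ contribute at most $\E_A\sum_{i,k}(40k+15)\|f_{i,k}\|^2\le55V$. By Lemma \ref{lem:split}, the terms with $0\le a'\le3d+145$ contribute at most $\E_A\Phi(f_A)+CL^3\xi$. Altogether,
\[
q\Phi(f)\le\E_A\Phi(f_A)+CV\le\Phi^*+CV .
\]
Hence $\Phi^*\le CV/(q-1)$. Since $D$ is nonincreasing in the rate, for every $a\ge0$ we obtain
\[
\sum_jD[f_j,u_j+a]\le\frac{\Phi^*}{1+q+\cdots+q^a}\le\frac{CV}{q^{a+1}-1}.
\]
Take the least $a$ for which the right side is at most $10^{-4}V$. Then $q^a\le C$, so $L^a=q^{3da}\le C^d$. By \eqref{eq:uj}, the descriptions of $f_0,\ldots,f_d$ have total rate at most $(d+1)L^{a+1}\kappa^d\le(C\kappa)^d$.
\end{proof}

\subsection{Reducing the number of variables}

We start with a standard argument on $L_1$-influences (see \cite{FHKL16}). For $f\in\ms F_{n,d}$, let $\partial_if=\sum_{S\ni i}\hat f(S)w_S$, a function bounded by $1$. Multiply the coordinates of $x$ in a set $J$ by $t\in[-1,1]$, and apply Markov's inequality for polynomials at $t=1$. This gives $|\sum_{i\in J}\partial_if(x)|\le d^2$, and therefore $\sum_i\|\partial_if\|_{L_1}\le2d^2$. Put $\mathrm{Inf}_i^{\,b}=\sum_{S\ni i,|S|\le b}\hat f(S)^2$. Hypercontractivity \cite[Chapter 9]{OD14} gives
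\[
\mathrm{Inf}_i^{\,d}\le e^{2d}\|\partial_if\|_{L_1}^2,\qquad \mathrm{Inf}_i^{\,b}\le1000^b\|\partial_if\|_{L_{1.001}}^2\le1000^b\|\partial_if\|_{L_1}^{2/1.001}.
\]
Denoting the $r$-th largest value by the subscript $(r)$, we conclude that
\begin{equation}\label{eq:inf}
\mathrm{Inf}_{(r)}^{\,d}\le4d^4e^{2d}r^{-2}\qquad\text{and}\qquad\mathrm{Inf}_{(r)}^{\,b}\le4d^41000^br^{-1.998}.
\end{equation}

\begin{proposition}\label{prop:all}
Let $2\le d\le n$ and $0<V\le d^{-C}$. Every random $f\in\ms F_{n,d}$ with $\|f\|^2\le V$ satisfies $D(f,M)\le V/200$ for $M=C^d((dV)^{-d}+V^{-1}\log n)$.
\end{proposition}

\begin{proof}
Average $f$ over all coordinates except the $k$ most influential ones. This preserves boundedness, and by \eqref{eq:inf} it causes a squared error of at most $4d^4e^{2d}/k$. Naming the remaining coordinates costs information at most $k\log n$, and we relabel them as $1,\ldots,k$. (If $n<k$, we add dummy variables instead.) For $d<d_0$, take $k=\lceil C/V\rceil$ and conclude by (I2).

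For $d\ge d_0$, use the parameters \eqref{eq:param} and take $k=\lfloor32^d\kappa\rfloor$. The squared error so far is at most $10^{-4}V$. Since $0.06^2<1/200$, it suffices to prove
\begin{equation}\label{eq:goal}
D(f,(C\kappa)^d)\le0.05^2V\qquad\text{for random }f\in\ms F_{k,d}\text{ with }\|f\|^2\le V .
\end{equation}
If $L=32^d$, then $k\le L^\nu$ and Proposition \ref{prop:core} applies. We may thus assume that $\nu=300$, which implies $\log k\le Cd$. We shall hash the variables with random signs as in \cite{CCF04}, using a small-bias set as in \cite{NN93}.

Let $m=\lceil d/\log d\rceil$, $B=\lfloor L^{300}/m\rfloor$ and $b=\lceil8\log d\rceil$. Assign to each coordinate $i$ an independent uniform \emph{bucket} $\pi(i)\in\{1,\ldots,m\}\times\{1,\ldots,B\}$. Call its first component $\gamma(i)$ the \emph{group} of $i$. Let $\omega$ be uniform on $\{-1,1\}^k$. By Hoeffding's inequality and a union bound, we can fix $s^1,\ldots,s^t\in\{-1,1\}^k$ with $t\le Cd^4$ such that
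\begin{equation}\label{eq:bias}
\Big|\frac1t\sum_{l=1}^tw_S(s^l)\Big|\le\frac1d\qquad\text{whenever }1\le|S|\le2d .
\end{equation}
For $\tau\in\{1,\ldots,t\}^m$, define $f^\tau\in\ms F_{mB,d}$, a function of variables $z$ indexed by the buckets, by the substitution
\begin{equation}\label{eq:sub}
x_i=\omega_i\,s_i^{\tau_{\gamma(i)}}z_{\pi(i)} .
\end{equation}
Averaging over $\omega$ shows that $\|f^\tau\|^2\le V$. By Proposition \ref{prop:core}, $f^\tau$ has a description $\psi^\tau$ at rate $(C\kappa)^d$ with $\|f^\tau-\psi^\tau\|\le0.01\sqrt V$. As $t^m\le C^d$, the data $\ms D=(\pi,\omega,(\psi^\tau)_\tau)$ satisfy $I(f;\ms D)\le(C\kappa)^d$. Let $\tilde f$ be a conditionally independent copy of $f$ given $\ms D$. Since $\|f-\E[f|\ms D]\|\le\|f-\tilde f\|$, it remains to bound the latter norm.

For each group $\gamma$ we define an approximation $f^{(\gamma)}$ of $f$. Fix the variables outside the group and regard $f$ as a function of the variables inside it. In each bucket, select the variable for which this function has the largest $\mathrm{Inf}^{\,b}$, breaking ties by index. Keep only the monomials of degree at most $b$ in the selected variables.

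A set of size at most $d$ has more than $b$ elements in the group with probability at most $(ed/(bm))^b\le d^{-8}$. Given the groups, the variable of rank $r$ fails to be selected with probability at most $\min\{1,r/B\}$. Since $B\ge\kappa^{300/299}/(2d)$, \eqref{eq:inf} yields
\begin{equation}\label{eq:lead}
\|f-f^{(\gamma)}\|^2\le d^{-8}V+Cd^{60}B^{-0.998}\le d^{-8}V+Cd^{61}\kappa^{-1.001}\le2d^{-8}V .
\end{equation}
The last step uses $V\le d^{-C}$.

For $0\le\gamma\le m$, consider the law of $x$ when the first $\gamma$ groups are generated by \eqref{eq:sub}, with uniform $\tau$ and $z$, and the other coordinates are uniform. Let $|\cdot|_{(\gamma)}$ be the corresponding $L_2$-seminorm. Averaged over $\omega$, this law is uniform, and $f^{(\gamma)}$ does not depend on $\omega$. Thus \eqref{eq:lead} also bounds the expected square of each of these seminorms of $f-f^{(\gamma)}$.

With the variables outside group $\gamma$ fixed, $f^{(\gamma)}-\tilde f^{(\gamma)}$ has at most two monomials for each set of buckets, and no monomial uses a bucket twice. Monomials belonging to different sets of buckets remain orthogonal after the substitution. By \eqref{eq:bias}, two distinct monomials belonging to the same set have correlation at most $1/d$ in absolute value. Hence
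\[
|f^{(\gamma)}-\tilde f^{(\gamma)}|_{(\gamma-1)}\le(1-1/d)^{-1/2}\,|f^{(\gamma)}-\tilde f^{(\gamma)}|_{(\gamma)} .
\]
Apply this for $\gamma=1,\ldots,m$, together with the triangle inequality and \eqref{eq:lead}. The quantity $|f-\tilde f|_{(m)}^2$ is the average of $|f^\tau-\tilde f^\tau|_2^2$ over $\tau$, and $(\tilde f,\ms D)$ has the same law as $(f,\ms D)$. Since $(1-1/d)^{-m/2}\le2$, we obtain
\[
\|f-\tilde f\|\le2\big(0.02+4\sqrt2\,md^{-4}\big)\sqrt V\le0.05\sqrt V .
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Covering and learning}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
We pass from local to global entropy in the usual way (see \cite{YB99}). Let $e^{H(V)}$ be the largest size of a $\sqrt V/4$-separated subset of $\{f\in\ms F_{n,d}:|f|_2^2\le V\}$. Scaling shows that $H$ is nonincreasing. Suppose that $V\le d^{-C}$, let $f$ be uniform on such a set, and let $\psi$ be the description from Proposition \ref{prop:all}. The point of the set nearest to $\psi$ differs from $f$ with probability at most $64/200$. By Fano's inequality,
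\[
H(V)\le C^d\big((dV)^{-d}+V^{-1}\log n\big).
\]
The class $\ms F_{n,d}$ is convex and symmetric. Its intersection with a ball of radius $2\sqrt V$ centered in it is therefore covered by $e^{H(V)}$ balls of radius $\sqrt V/2$. Hence it is covered by as many balls of radius $\sqrt V$ centered in $\ms F_{n,d}$. It follows that
\[
\log\mathsf N(\ms F_{n,d},\sqrt\e)\le\sum_{s\ge0:\ 4^s\e<1}H(4^s\e).
\]
The terms with $4^s\e\le d^{-C}$ are bounded by geometric series. There are $O(\log d)$ other terms, and each is at most $H(\e)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $\ms N\subseteq\ms F_{n,d}$ be a smallest net of radius $\sqrt\e/2$. We estimate $|f-h|_2^2$ for each $h\in\ms N$ by the median of means (see \cite{LM19}). By Bonami's inequality, $\|f-h\|_{L_4}^4\le9^d|f-h|_2^4$. Thus the average of $(f-h)^2$ over $16\cdot9^d$ samples lies between $\frac12|f-h|_2^2$ and $\frac32|f-h|_2^2$ with probability at least $3/4$. With probability at least $1-\delta$, the median of $\lceil8\log(|\ms N|/\delta)\rceil$ independent such averages lies in this interval for all $h\in\ms N$. The function $h$ with the smallest median then satisfies $|f-h|_2^2\le3\e/4$. Theorem \ref{thm:ent} now gives the bound corresponding to the second entry of the minimum.

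For the first entry, recall that a nonzero element of $\ms P$ is nonzero on at least a $2^{-d}$ fraction of the cube. Until the samples determine $f$, each new one therefore raises the rank of the interpolation problem with probability at least $2^{-d}$. By the Chernoff bound, $C2^d((en/d)^d+\log(1/\delta))$ samples determine $f$ with probability at least $1-\delta$.
\end{proof}

\section{Concluding remarks}\label{sec:3}

\noindent{\bf 1.} We now show that each term of $\Psi$ is necessary. The first example is a random polynomial of Kahane--Salem--Zygmund type \cite{Kah85}.

\begin{proposition}\label{prop:lb}
Under the assumptions of Theorem \ref{thm:main}, $\mathsf Q=\mathsf Q(n,d,\e,\delta)$ satisfies:
\begin{itemize}
\item[(i)] $\mathsf Q\ge\frac12(k/d)^d$ for $k=\min\{n,\lfloor1/(200\e)\rfloor\}$;
\item[(ii)] $\mathsf Q\ge c\,\e^{-1}\log n$ if $\log n\ge1/\e$;
\item[(iii)] $\mathsf Q\ge\log_2(1/(2\delta))$.
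\end{itemize}
\end{proposition}

If $\log n<1/\e$, then $\e^{-1}\log n\le\e^{-2}\le4(d\e)^{-d}$. The proposition therefore implies the lower bound in Theorem \ref{thm:main}.

\begin{proof}
(i) Let $m\ge(k/d)^d$ be the number of sets $S\subseteq\{1,\ldots,k\}$ with $|S|\le d$. Let $f=(8km)^{-1/2}\sum_Sg_Sw_S$, where the sum is over these sets and the $g_S$ are independent standard Gaussians. Then $f\notin\ms F_{n,d}$ with probability at most $2^{k+1}e^{-4k}<0.01$. Given at most $m/2$ samples, the vector $(g_S)$ is a standard Gaussian on an affine subspace of dimension at least $r=\lceil m/2\rceil\ge2$. By Anderson's inequality, any hypothesis satisfies $|h-f|_2^2<\e$ with probability at most
\[
\mathbb P\{\chi_r^2\le8km\e\}\le\mathbb P\{\chi_r^2\le0.08r\}<\tfrac12 .
\]
A successful learner would make this probability at least $0.99\cdot\frac34$.

(ii) We hide a sparse linear function behind a second linear function, which acts as noise. Put $k=\lfloor1/(144\e)\rfloor$, $J=\lceil\log_2k\rceil$ and $m=\lfloor\sqrt n\rfloor$. Take disjoint blocks of $m$ coordinates each: $k$ signal blocks, and $k_i=2^ik$ blocks of level $i$ for each $0\le i\le J$. Choose one coordinate uniformly in each block. Let $T(x)$ and $T_i(x)$ count the chosen coordinates that equal $1$ in the signal blocks and in the blocks of level $i$, respectively. Then
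\[
f=\frac{T+\Xi}{3k}\in\ms F_{n,1},\qquad\text{where }\ \Xi=\sum_{i=0}^J4^{-i}T_i .
\]
Suppose that $N$ samples suffice. We may assume that $1\le N\le(k\log m)/12$. Let $I$ be the information that the samples carry about the signal coordinates. In each signal block, guess the coordinate $i$ that maximizes $\hat h(\{i\})$. Each wrong guess contributes at least $1/(72k^2)$ to $|h-f|_2^2$. So with probability at least $3/4$, at most $k/2$ guesses are wrong. This leaves at most $2^km^{k/2}$ of the $m^k$ possibilities, and Fano's inequality gives $I\ge ck\log m$. It now suffices to show that $I\le CN$.

The integer $4^J(T+\Xi)(X_l)$ has variance at most $16^Jk$, so the labels have entropy at most $N\log(C4^J\sqrt k)$. Given the sample points and the signal, their entropy is at least $-\log P$, by Jensen's inequality. Here $P$ is the probability that $\Xi$ agrees with an independent copy $\Xi'$ at all the sample points.

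Call level $i$ bad if the two copies make the same choice in at least half of its blocks. These events are independent and have probabilities at most $m^{-k_i/4}$. Fix the choices and take $x$ uniform. The differences $T_i(x)-T_i'(x)$ are independent, and at a good level the difference is a shifted binomial variable with at least $k_i$ trials. It takes any given value with probability at most $k^{-1/2}$, and any given residue modulo $4$ with probability at most $\frac14(1+2^{1-k_i/2})$.

The equation $\Xi(x)=\Xi'(x)$ determines each difference modulo $4$ from those at higher levels. It also determines the difference at the first good level from all the others. If there are $\beta\le J$ bad levels, it thus holds with probability at most $Ck^{-1/2}4^{\beta-J}$. All levels are bad with probability at most $m^{-k^2/4}$. Using the upper bound on $N$, we get
\[
P\le\Big(\frac C{4^J\sqrt k}\Big)^N\prod_{i=0}^J\big(1+4^Nm^{-k_i/4}\big)+m^{-k^2/4}\le\Big(\frac{3C}{4^J\sqrt k}\Big)^N .
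\]
Subtracting the two entropy bounds gives $I\le CN$.

(iii) The functions $0$ and $(1+x_1)/2$ produce the same $N$ samples with probability $2^{-N}$, and no hypothesis is accurate for both. Hence $2^{-N}\le2\delta$.
\end{proof}

\noindent{\bf 2.} The factor $d^{-d}$ cannot be explained by Fourier sparsity. Let $r$ be a power of two and let $H$ be an $r\times r$ orthogonal matrix with entries $\pm r^{-1/2}$. For $x^1,\ldots,x^d\in\{-1,1\}^r$, consider the classical form (compare \cite{BH31})
\[
f(x^1,\ldots,x^d)=\frac1r\big\langle x^1,\,H\operatorname{diag}(x^2)H\cdots\operatorname{diag}(x^{d-1})Hx^d\big\rangle .
\]
It is bounded by $1$, and it has $r^d$ nonzero coefficients, each with square $r^{-d-1}$. For $\e=1/(2r)$, every accurate hypothesis thus has at least $\frac12(2\e)^{-d}$ nonzero coefficients. Yet for $n=dr$, $r\ge d^C$ and $\delta=\frac14$, Theorem \ref{thm:main} produces such a hypothesis from $(C/(d\e))^d$ queries.

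\medskip

\noindent{\bf 3.} Our results concern the number of queries only. The learner searches through a net, so it is much slower than the algorithm of \cite{EI22}. The constants have not been optimized, and the proof gives a large exponent in the condition $\e\le d^{-C}$. For larger $\e$, monotonicity yields $\mathsf Q\le d^{Cd}+C^d\log(n/\delta)$, which we do not claim to be sharp. The proof needs $\e$ to be small because the Gaussian polynomials of Lemma \ref{lem:mart} must have dimension close to that of $\ms P$ on a logarithmic scale. We do not know whether the upper bound of Theorem \ref{thm:main} remains valid for all $\e\le1/d$.

\end{document}
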